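# Sensitivity of the Minimum Probability of Lifetime Ruin to Correlation under Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual with an exponential lifetime consumes at a constant rate $c$. She trades without constraints in a riskless asset with rate $r$ and in one stock with constant drift and stochastic volatility. We determine how sensitive her minimum probability of ruin can be to the correlation $\rho$ between the stock and the volatility factors. Suppose that $|\rho|\le\rho_0<1$, and that either her wealth is at least $c/(rN)$ or the volatility varies by a factor of at most $N$. Consider all Brownian factor models with continuous positive volatility and infinite cumulative squared Sharpe ratio. Over this class, the best Lipschitz constant in $\rho$ is asymptotic to
$$\frac{\ln\ln\ln N}{e\,(1-\rho_0)},\qquad N\to\infty .$$
A family of one-factor diffusions attains this rate and constant.

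## 1. Introduction

A retiree who lives off her own savings bears the risk of outliving them. An adviser who computes this risk needs a model of the market, and some of its parameters are hard to estimate. One of these is the correlation between stock returns and changes in volatility. It is therefore useful to know how much an error in this correlation can change the answer.

Young (2004) minimized the probability of lifetime ruin in a Black–Scholes market. Later work added (1) borrowing constraints (Bayraktar and Young, 2007); (2) random consumption (Bayraktar and Young, 2011); (3) stochastic volatility (Bayraktar, Hu and Young, 2011, hereafter BHY); and (4) ambiguity about the drift (Bayraktar and Zhang, 2015). In Observation 1 of their numerical study, BHY report that the minimum probability of ruin is unaffected by the sign of the correlation, increases with its magnitude, and changes little overall. Here we determine how far these findings extend.

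The closest theoretical work concerns expected utility. Larsen and Žitković (2007) prove stability under changes in the market price of risk. Frei (2013) and Weston (2016) prove convergence results when the correlation varies, and Weston also gives a discontinuity at perfect correlation. We know of no earlier modulus of continuity in the correlation that is uniform over volatility dynamics, for either ruin or utility.

We obtain such a modulus and show that it is asymptotically sharp. The upper bound transfers a nearly optimal strategy from one market to another, so it needs neither an optimal strategy nor a smooth value function. Its Gaussian ingredient, Lemma 3.3, is a relative of the inequality of Nazarov (2003); see also Chernozhukov, Chetverikov and Kato (2017). The example rests on the limit theorem of Darling and Erdős (1956).

Section 2 describes the market. Section 3 proves the upper bound, and Section 4 constructs the models that attain it. Section 5 compares the results with the observations of BHY.

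Away from perfect correlation, insensitivity turns out to be a general phenomenon. The Lipschitz constant is bounded independently of the speed of mean reversion, the volatility of volatility, the number of factors and the hazard rate. It can grow only like a triple logarithm of the range of the volatility, and this growth does occur. In contrast, symmetry in the correlation and monotonicity in its magnitude both fail within the model class of BHY.

## 2. The Market and the Minimum Probability of Ruin

Let $U$ be a $d$-dimensional standard Brownian motion, and let $U^0$ be an independent scalar one. Let $\mathbf F$ be the augmented filtration that they generate. For $\rho\in\mathbf R^d$ with $|\rho|<1$, put $\bar\rho=\sqrt{1-|\rho|^2}$ and
$$B=\rho\cdot U+\bar\rho\,U^0 .$$
The riskless rate is $r>0$, and the stock follows $dS_t=S_t(\mu\,dt+\sigma_t\,dB_t)$ with $\mu>r$.

A *volatility model* is a process $\sigma$ that is adapted to the filtration of $U$, has continuous positive paths, and satisfies $\int_0^\infty\sigma_t^{-2}dt=\infty$ almost surely. We let $0\le\underline\sigma\le\bar\sigma\le\infty$ be deterministic bounds for $\sigma$. Changing $\rho$ does not change the law of $\sigma$. The model $\sigma_t=f(Y_t,Z_t)$ of BHY is of this form once the Brownian motions driving $Y$ and $Z$ are orthonormalized. If their correlation matrix is nonsingular, then $|\rho|<1$.

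The individual consumes at rate $c>0$ and holds the amount $\pi_t$ in the stock. Her wealth follows
$$dW_t=[rW_t+(\mu-r)\pi_t-c]\,dt+\sigma_t\pi_t\,dB_t,\qquad W_0=w\in(0,c/r).$$
A strategy is admissible if it is $\mathbf F$-progressive and $\int_0^t\pi_s^2ds<\infty$ almost surely for every $t$. Let $\tau$ be the first time that wealth reaches zero. The time of death $\tau_d$ is exponential with rate $\lambda>0$ and is independent of $\mathbf F$. Define
$$\psi_\rho(w)=\inf_\pi\mathbf P(\tau<\tau_d).$$

We use the Sharpe ratio $\theta_t=(\mu-r)/\sigma_t$ and the normalized wealth $V=rW/c$, which starts from $v=rw/c$. Then
$$dV_t=r(V_t-1)\,dt+\frac{r\sigma_t\pi_t}{c}\,(\theta_t\,dt+dB_t). \tag{2.1}$$
We call $r\sigma\pi/c$ the *exposure*.

Let $A_t=\int_0^t\theta_s^2ds$, and let $T_a$ be its inverse. The process $\hat B_a=\int_0^{T_a}\theta\,dB$ is a Brownian motion. Put
$$H_t=\exp\big(-rt-\hat B_{A_t}-A_t/2\big),\qquad G(s,t)=\frac rv\int_s^tH_u\,du .$$
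Under any strategy, $H_tV_t+vG(0,t)$ is a local martingale that is nonnegative up to $\tau$. Hence $\mathbf E\,G(0,\tau)\le1$, and
$$\mathbf P\big(G(0,\tau)>R\big)\le 1/R,\qquad R>0. \tag{2.2}$$
The growth-optimal, or Kelly, strategy has exposure $\theta V$. Under it,
$$V_t=v\,\big(1-G(0,t)\big)/H_t. \tag{2.3}$$

We will repeatedly use the following standard inequality for a continuous local martingale $M$ with $M_0=0$:
$$\mathbf P\big(\sup_t(M_t-b\langle M\rangle_t)>y\big)\le e^{-2by},\qquad b,y>0. \tag{2.4}$$
Finally, we write $\ln_3N=\ln\ln\ln\max(N,e^e)$.

## 3. Bounding the Effect of Correlation

### 3.1. Subsidies and Nearly Optimal Strategies

A small subsidy can be replaced by a nearly fair bet.

**Lemma 3.1.** *Let $V^+$ start from $v$ and follow (2.1), except that it is multiplied by $e^b>1$ at stopping times $\zeta_1<\zeta_2<\cdots$ that precede its ruin time $\tau^+$. Let $J$ be the number of these subsidies, and suppose that $\mathbf EJ<\infty$. Then*
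$$\psi_\rho(w)\le\mathbf P(\tau^+<\tau_d)+b\,\mathbf EJ .$$

*Proof.* Fix an integer $l$ and a number $x>0$. At each $\zeta_j$ with $j\le l$, record the subsidy as a debt $D=(1-e^{-b})V^+_{\zeta_j}$. Add $x$ to the exposure until $D$ reaches $0$ or $V^+$, where
$$dD=rD\,dt-x(\theta\,dt+dB).$$
During this bet, the unsubsidized wealth is $V^+-D$.

Let $x\to\infty$. By Brownian scaling and the right-continuity of $V^+$, the duration of the bet tends to zero in probability. Its conditional probability of ending at $D=V^+$ tends to $1-e^{-b}\le b$. The probability that it is still open at the next subsidy tends to zero.

Suppose that $J\le l$ and that every bet is won before the next subsidy. Then the unsubsidized wealth is positive during the bets and equals $V^+$ outside them. Thus
$$\psi_\rho(w)\le\mathbf P(\tau^+<\tau_d)+b\,\mathbf EJ+\mathbf P(J>l).$$
Now let $l\to\infty$. ∎

**Lemma 3.2.** *Suppose that a strategy satisfies $\mathbf P(\tau<\tau_d)\le\psi_\rho(w)+\delta$. Then, for $a,R>0$,*
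$$\mathbf P\big(T_a<\tau<\tau_d,\ G(T_a,\tau_d)<1/R\big)\le 1/R+\delta. \tag{3.1}$$
*If also $a\ge32$ and $\bar\sigma/\underline\sigma\le e^{a/32}$, then*
$$\mathbf P(T_a<\tau<\tau_d)\le4e^{-a/32}+\delta. \tag{3.2}$$

*Proof.* Give the individual a subsidy $v/R$ at time zero. She invests it by the Kelly strategy and consumes from it only after $\tau$. By (2.3), this prevents ruin on the event in (3.1). Lemma 3.1 with $b=\ln(1+1/R)$ gives (3.1).

For (3.2), take $R=e^{a/32}$. By (2.4), outside an event of probability $2/R$ we have $\hat B_b\ge-b/4$ for all $b\ge a$ and $\max_{[0,1]}\hat B\le a/16$. In that case,
$$\frac{G(T_a,\infty)}{G(0,T_1)}\le\Big(\frac{\bar\sigma}{\underline\sigma}\Big)^2\,\frac{\int_a^\infty e^{-\hat B_b-b/2}db}{\int_0^1e^{-\hat B_b-b/2}db}\le4e^{1/2-a/8}<R^{-2}.$$
If, in addition, $T_a<\tau$ and $G(0,\tau)\le R$, then $G(T_a,\infty)<1/R$. Apply (2.2) and (3.1). ∎

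### 3.2. A Related Brownian Functional

Let $\beta$ be a standard Brownian motion. Let $\nu$ be a finite atomless measure with compact support in $(0,\infty)$, and put
$$\Gamma_a=\int_0^ae^{-\bar\rho\beta_b}\,\nu(db).$$
In the application, $e^{-\Gamma_\infty}$ approximates the indicator of survival. It is the conditional survival probability of a Kelly investor whose capital has been randomized exponentially. Fair randomization followed by Kelly investment goes back to Bell and Cover (1980).

**Lemma 3.3.** *(a) Let $x>0$. Let $\Phi(y)\ge0$ be a random function of $y\in\mathbf R$ that depends only on the increments of $\beta$ after $x$. Then*
$$\mathbf E\big[\Phi(\beta_x)\,e^{-\Gamma_\infty}(\Gamma_\infty-\Gamma_x)\big]\le\frac1{\bar\rho\sqrt{2\pi x}}\,\mathbf E\sup_y\Phi(y)e^{-y^2/(2x)} .$$

*(b) Let $\omega\ge0$ be deterministic, nonincreasing and left-continuous, with $\omega(a)\le\omega_0/\sqrt a$. Then, for every $L\ge0$,*
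$$\bar\rho\,\mathbf E\Big[e^{-\Gamma_\infty}\!\int a\,\omega(a)\,d\Gamma_a\Big]\le\frac Le+\omega_0+\mathbf E\Big(\sup_a\omega(a)|\beta_a|-L\Big)^+ .$$

*Proof.* (a) We have $\Gamma_\infty-\Gamma_x=ge^{-\bar\rho\beta_x}$, in which $g$ depends only on the increments after $x$. Bound $e^{-\Gamma_\infty}$ by $e^{-(\Gamma_\infty-\Gamma_x)}$. Then integrate over $\beta_x$, using
$$\int_{\mathbf R} ge^{-\bar\rho y}\exp(-ge^{-\bar\rho y})\,dy\le1/\bar\rho .$$

(b) Put $F_a=e^{-\Gamma_a}$, $P_a=\mathbf EF_a$ and $u(a)=\mathbf E[\beta_aF_a]/P_a$. Gaussian integration by parts gives
$$P_a\,u(a)=\bar\rho\,\mathbf E\Big[F_a\int_0^ab\,d\Gamma_b\Big].$$
We claim that, for $b\le a$,
$$\mathbf E[F_\infty e^{-\bar\rho\beta_b}]/P_\infty\le\mathbf E[F_ae^{-\bar\rho\beta_b}]/P_a. \tag{3.3}$$

First, suppose that $\nu$ has finite support. Under the measure $F_a\,d\mathbf P/P_a$, the relevant values of $\beta$ have a Gaussian random-walk density multiplied by functions of single coordinates. This density is log-supermodular. By the FKG inequality, increasing functions are nonnegatively correlated under it (Karlin and Rinott, 1980). Since $F_\infty/F_a$ is increasing in $\beta$ and $e^{-\bar\rho\beta_b}$ is decreasing, (3.3) follows. For general $\nu$, approximate its restrictions to $[0,a]$ and $(a,\infty)$ weakly, and use dominated convergence.

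From (3.3), we obtain $\bar\rho\,\mathbf E[F_\infty\int_0^ab\,d\Gamma_b]\le P_\infty u(a)$. Integrating against $-d\omega(a)$ shows that the left-hand side in (b) is at most $P_\infty\int\omega\,du$.

Because $\beta F-\int\beta\,dF$ is a martingale,
$$P_a\,du(a)=\mathbf E\big[(u(a)-\beta_a)(-dF_a)\big].$$
Jensen's inequality gives $e^{tu(a)}\le e^{t^2a/2}/P_a$ for every $t$, so $u(a)\le\sqrt{2a\ln(1/P_a)}$. With $y=\ln(1/P_\infty)$, it follows that
$$P_\infty\int\omega\,du\le e^{-y}\int_0^y\big(L+\omega_0\sqrt{2z}\big)\,dz+\mathbf E\Big(\sup_a\omega(a)|\beta_a|-L\Big)^+ .$$
Finally, $ye^{-y}\le1/e$ and $\frac{2\sqrt2}{3}y^{3/2}e^{-y}\le1$. ∎

### 3.3. Transferring a Strategy between Markets

**Theorem 3.4.** *For $\rho_0\in(0,1)$ and $\epsilon>0$, there is a constant $C$, depending only on $\rho_0$ and $\epsilon$, with the following property. For every volatility model, all market and mortality parameters, every $w\in(0,c/r)$, and all $|\rho|,|\rho'|\le\rho_0$,*
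$$|\psi_\rho(w)-\psi_{\rho'}(w)|\le\Big(\frac{1+\epsilon}{e(1-\rho_0)}\,\ln_3N+C\Big)|\rho-\rho'|,\qquad N=\min\Big\{\frac c{rw},\frac{\bar\sigma}{\underline\sigma}\Big\}.$$

The idea is to imitate a strategy from the $\rho$-market in the $\rho'$-market. A small Girsanov drift makes up for the difference between the two stocks, and subsidies cover what remains. We then compute the cost of the drift to first order.

*Proof.* Define
$$a_1=\max\{a^*,32\ln N\},\quad n=\ln a_1,\quad m=\ln n,\quad a_0=n^{10},\quad a_2=\max\{a_1,4\ln(1/v)\}.$$
Here $a^*$ is an absolute constant, large enough that $m\ge4$ and $a_0<a_1$. Note that $m\le\ln_3N+C$.

Write $\rho'=\rho+\varphi\mathbf u$, with $|\mathbf u|=1$ and $\varphi>0$ small. Put $\kappa=(\bar\rho'-\bar\rho)/\varphi$. The mean value theorem gives $|\kappa|\le\rho_0/\sqrt{1-\rho_0^2}$.

Throughout, $C$ depends only on $\rho_0$ and $\epsilon$. Constants in $O(\cdot)$ may also depend on $a_1$ and $a_2$, but not on $\rho$, $\rho'$ or the strategy. We will show that
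$$\psi_{\rho'}(w)-\psi_\rho(w)\le\varphi\Big(\frac{(1+\epsilon)m}{e(1-\rho_0)}+Cm^{3/4}\Big)+O(\varphi^2). \tag{3.4}$$
Summing (3.4) over a fine partition of a segment removes the $O(\varphi^2)$ term. The theorem then follows by symmetry, after absorbing $Cm^{3/4}$ into $\epsilon m+C$ and renaming $\epsilon$.

#### Step 1: The drift

Put
$$\alpha_a=\int_0^{T_a}\theta\,\mathbf u\cdot dU,\qquad\beta_a=\int_0^{T_a}\theta\,dU^0,\qquad M=\alpha+\kappa\beta .$$
The pair $X=(\alpha,\beta)$ is a planar Brownian motion. Moreover, $\beta$ is independent of $\mathcal G=\sigma(U,\tau_d)$, because it is a standard Brownian motion conditionally on $\mathcal G$.

Define the decreasing function $q\le1$ and the Gaussian process $D$ by
$$q(a)=\frac{m+\ln(a+m)}{\sqrt m\,(a+m)},\qquad dD_a=dM_a-q(a)D_a\,da,\quad D_0=0 .$$
Then $\operatorname{Var}D_a\le C/q(a)$. Also,
$$D_j^*:=\sup_{[j,j+1]}|D|\le|D_j|+2\sup_{[j,j+1]}|M-M_j| .$$
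Therefore,
$$\mathbf P(D_j^*>y)\le C\exp\Big(-\frac{y^2\ln(j+m)}{C\sqrt m\,(j+m)}\Big).$$

Let $\gamma=C_0m^{1/4}$, with $C_0\ge2$ large enough that $\mathbf E[(D_j^*)^2;\,D_j^*>\frac\gamma2\sqrt{j+m}]\le C(j+m)^{-2}$. Summing over $j$, we obtain a random variable $\Xi\ge0$ such that
$$|D_a|\le\tfrac\gamma2\sqrt{a+m}+\Xi\quad\text{for all }a,\qquad\|\Xi\|_2\le C. \tag{3.5}$$

Now define
$$k_a=\Big(\frac\gamma{\sqrt{a+m}}-q(a)D_a\Big)\mathbf 1_{\{a\le a_2\}},\qquad K_a=\int_0^ak_b\,db,\qquad\xi(a,b)=\int_a^bk\,d\beta .$$
For $a\le a_2$,
$$M_a+K_a=D_a+2\gamma\big(\sqrt{a+m}-\sqrt m\big). \tag{3.6}$$
Since $k_a$ is Gaussian, $\|k_a\|_8\le C\sqrt{q(a)}$. Integrating $q$ gives
$$\|\xi(0,a_0)\|_2\le Cm^{3/4},\qquad\|\xi(a_0,a_1)\|_2\le Cn. \tag{3.7}$$

Next, $k^2\le(a+m)^{-1/2}+k^4(a+m)^{1/2}$. Hence $\int_0^ak^2\le2\sqrt{a+m}+\Xi'$, in which $\Xi'=\int_0^\infty k_b^4\sqrt{b+m}\,db$ satisfies
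$$\|\Xi'\|_2\le C\int_0^\infty q(b)^2\sqrt{b+m}\,db\le C\sqrt m .$$
Together with (3.5) and (3.6), this yields
$$M_a+K_a-\int_0^ak_b^2\,db\ge-\Xi-\Xi'-2\gamma\sqrt m,\qquad a\le a_2. \tag{3.8}$$

#### Step 2: The second market

The variable $\int k^2$ has a finite exponential moment. For small $\varphi$, Novikov's condition therefore allows us to define $\mathbf P'$ by the density
$$\mathcal E=\exp\Big(-\frac\varphi{\bar\rho'}\,\xi(0,a_2)-\frac{\varphi^2}{2\bar\rho'^2}\int k^2\Big).$$
The same moment bound gives
$$\big\|\mathcal E-1+(\varphi/\bar\rho')\,\xi(0,a_2)\big\|_2=O(\varphi^2). \tag{3.9}$$

Put $\widetilde U^0_t=U^0_t+(\varphi/\bar\rho')\int_0^tk_{A_s}\theta_s\,ds$. Under $\mathbf P'$, the pair $(U,\widetilde U^0)$ is a Brownian motion independent of $\tau_d$. It generates $\mathbf F$, because $\beta$ is recovered from $\alpha$ and $\beta+(\varphi/\bar\rho')K$ by solving a linear Volterra equation. Thus $\mathbf P'$ and $B'=\rho'\cdot U+\bar\rho'\widetilde U^0$ realize the $\rho'$-market. We have
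$$dB'=dB+\varphi\,(d\dot B+k_A\theta\,dt),\qquad\dot B=\mathbf u\cdot U+\kappa U^0 .$$

Choose a strategy in the $\rho$-market that is within $\varphi^2$ of optimal, and let $\mathcal S=\{\tau>\tau_d\}$. We may assume that $V\le1$, since investment can stop when $V$ reaches $1$. Before $\tau$, write the exposure as $(\theta+\eta)V$.

In the $\rho'$-market, let the wealth $V'$ have exposure $(\theta+(1-\varphi)\eta)V'$, and put $\ell=\ln(V'/V)$. Multiply $V'$ by $e^{2\varphi}$ at time zero and whenever $\ell$ falls to $\varphi$. End both the investment and the subsidies at $\tau_j=\inf\{t:V_t\le1/j\}$. Up to $\tau_j$, we have $\ell\ge\varphi$, so $V'$ is positive.

Between subsidies, Itô's formula gives
$$d\ell=(1-e^{-\ell})\frac rV\,dt+\varphi\Big(1-\frac\varphi2\Big)\eta^2dt-\varphi\eta\,dB+\varphi\big(\theta+(1-\varphi)\eta\big)(d\dot B+k_A\theta\,dt).$$
Let $Q=\ln(v/(HV))$, so that $dQ=(r/V+\eta^2/2)\,dt-\eta\,dB$. Take $\varphi\le1/2$, and use $1-e^{-\ell}\ge\varphi/2$ and $|k_A\theta\eta|\le\eta^2/4+k_A^2\theta^2$. We obtain $d\ell\ge\varphi\,d\mathcal Y$, in which
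$$\mathcal Y_t=\frac{Q_t}2+\int_0^t\Big[\frac{\eta^2}4\,ds+\eta\,d\big((1-\varphi)\dot B-\tfrac12B\big)\Big]+\Big(M_a+K_a-\int_0^ak^2\Big)\Big|_{a=A_t}.$$

We bound $\mathcal Y$ from below. By (2.4), the infima of $Q$ and of the middle term have exponential tails, with constants depending only on $\rho_0$. When $A_t\le a_2$, the last term is controlled by (3.8).

When $a=A_t>a_2$, the last term has the additional summand $M_a-M_{a_2}$. In this range, $V\le1$ gives $Q_t\ge\ln v+a/2+\hat B_a\ge a/4+\hat B_a$. Thus
$$\frac{Q_t}2+M_a-M_{a_2}\ge\Big(\frac a{16}+\frac{\hat B_a}2\Big)+\Big(\frac{a-a_2}{16}+M_a-M_{a_2}\Big),$$
and (2.4) applies to both brackets. Altogether,
$$\big\|\sup_{t<\tau}(-\mathcal Y_t)\big\|_2\le Cm^{3/4}.$$

Just before subsidy number $i+1$, we have $1=\ell/\varphi\ge2i+\mathcal Y$. The number of subsidies therefore satisfies $J\le2+\sup(-\mathcal Y)$. By (3.9) and the Cauchy–Schwarz inequality, $\mathbf E'J\le Cm^{3/4}$ for small $\varphi$.

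Lemma 3.1 now gives $\psi_{\rho'}(w)\le\mathbf P'(\tau_j<\tau_d)+C\varphi m^{3/4}$. Let $j\to\infty$, and use (3.9) again:
$$\psi_{\rho'}(w)-\psi_\rho(w)\le\frac\varphi{\bar\rho'}\,\mathbf E[\mathbf 1_{\mathcal S}\,\xi(0,a_2)]+C\varphi m^{3/4}+O(\varphi^2). \tag{3.10}$$

#### Step 3: Early and late times

By (3.7), the interval $[0,a_0]$ contributes at most $Cm^{3/4}$ to the expectation in (3.10).

If $a_2>a_1$, then $N=\bar\sigma/\underline\sigma\le e^{a_1/32}$, so (3.2) applies for all $a\ge a_1$. For $a_1\le a<b\le a+1$, the variable $\xi(a,b)$ has mean zero given $\mathcal F_{T_a}$ and $\tau_d$. Hence
$$\mathbf E[\mathbf 1_{\mathcal S}\,\xi(a,b)]=-\mathbf E[\mathbf 1_{\{T_a<\tau<\tau_d\}}\,\xi(a,b)]\le C\big(e^{-a/64}+\varphi\big).$$
Summing over unit intervals shows that $[a_1,a_2]$ contributes at most $C+O(\varphi)$.

#### Step 4: Replacing the indicator of survival

Let $\Gamma_a=G(T_{a_0}\wedge\tau_d,\,T_a\wedge\tau_d)$ for $a\ge a_0$, and let $\Gamma_a=0$ otherwise. Conditionally on $\mathcal G$, this process has the form considered in Section 3.2. Put
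$$F=\mathbf 1_{\{\tau>T_{a_0}\wedge\tau_d\}}\,e^{-\Gamma_\infty}.$$
We have $F=\mathbf 1_{\mathcal S}$ unless both $\tau$ and $\tau_d$ exceed $T_{a_0}$. On the remaining event, take $R=n^4$ and distinguish three cases.

- By (2.2), the case $\Gamma_\infty>R$ contributes at most $1/R+e^{-R}$ to $\mathbf E|\mathbf 1_{\mathcal S}-F|$.
- By (3.1), the case $\Gamma_\infty<1/R$ contributes at most $2/R+\varphi^2$.
- The case $|\ln\Gamma_\infty|\le\ln R$ has probability at most $C\ln R/\sqrt{a_0}$. Indeed, $\ln\Gamma_\infty$ is the sum of $-\bar\rho\beta_{a_0}$ and an independent variable.

Thus $\mathbf E|\mathbf 1_{\mathcal S}-F|\le Cn^{-4}+\varphi^2$. By (3.7), replacing $\mathbf 1_{\mathcal S}$ by $F$ changes $\mathbf E[\mathbf 1_{\mathcal S}\,\xi(a_0,a_1)]$ by at most $C+O(\varphi)$.

Condition on $\mathcal G$ and on $\beta$ up to $a_0$. The indicator in $F$ is then known. The Malliavin derivative of $F$ at $b>a_0$ is $\bar\rho F(\Gamma_\infty-\Gamma_b)$, which is bounded. For adapted square-integrable $k$, the duality formula states that $\mathbf E[F\int k\,d\beta]$ is the expected integral of $k$ against this derivative (Nualart, 2006, Section 1.3). Therefore,
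$$\mathbf E[F\,\xi(a_0,a_1)]=\bar\rho\,\mathbf E\Big[F\int(K_{a\wedge a_1}-K_{a_0})\,d\Gamma_a\Big]\le\bar\rho\,\mathcal I\big[|K_{a\wedge a_1}-K_{a_0}|\big], \tag{3.11}$$
in which $\mathcal I[\Phi_a]=\mathbf E[e^{-\Gamma_\infty}\int\Phi_a\,d\Gamma_a]$.

#### Step 5: The leading term

All applications of Lemma 3.3 below are conditional on $\mathcal G$. By (3.5) and (3.6), for $b\in[a_0,a_1]$,
$$|K_b-K_{a_0}|\le|M_b|+5\gamma\sqrt b+|M_{a_0}|+2\Xi .$$
We have $\mathcal I[\Xi]\le\mathbf E\,\Xi\le C$. Part (a) of the lemma, at $x=a_0$ and at $x=a_1$, gives
$$\mathcal I[|M_{a_0}|]\le C,\qquad\mathcal I\big[(|M_{a_1}|+5\gamma\sqrt{a_1})\mathbf 1_{\{a>a_1\}}\big]\le C\gamma .$$
It remains to bound the contribution of $|M_a|+5\gamma\sqrt a$ on $[a_0,a_1]$.

Put $\Lambda=2(1+\epsilon)m$. Fix $s\in(1/(1+\epsilon),1)$ and $p>1$ with $sp<1$. Then
$$y^2\mathbf 1_{\{y^2>\Lambda\}}\le Cn^{-1}e^{sy^2/2}. \tag{3.12}$$
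Define the $\mathcal G$-measurable process
$$\bar K_a=\min\big(|\alpha_a|,\sqrt{\Lambda a}\big)+|\kappa|\sqrt{(\Lambda a-\alpha_a^2)^+}+5\gamma\sqrt a .$$
By considering the cases $|X_a|^2\le\Lambda a$ and $|X_a|^2>\Lambda a$, we find that
$$|M_a|+5\gamma\sqrt a\le\bar K_a+Cn^{-1}\sqrt a\,e^{s|X_a|^2/(2a)} .$$

Cover $[a_0,a_1]$ by at most $Cn$ intervals $[x,px]$. For one such interval, let $\alpha^*=\max_{[0,px]}|\alpha|$ and $\beta^*=\max_{[x,px]}|\beta-\beta_x|$. We have
$$\sup_y\big[s(|y|+\beta^*)^2-y^2\big]=\frac{s(\beta^*)^2}{1-s}.$$
Hence, by part (a) of the lemma,
$$\mathcal I\big[\sqrt a\,e^{s|X_a|^2/(2a)}\mathbf 1_{[x,px]}(a)\big]\le C\,\mathbf E\exp\Big(\frac s{2x}\Big[(\alpha^*)^2+\frac{(\beta^*)^2}{1-s}\Big]\Big)\le C .$$
The last inequality follows from the reflection principle, since $sp<1$ and $s(p-1)<1-s$. The exponential term thus contributes at most $C$ in total.

For $\bar K$, we apply part (b) of the lemma with
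$$\omega(a)=\max\{\bar K_b/b:\ a\vee a_0\le b\le a_1\}\quad\text{for }a\le a_1,\qquad\omega(a)=0\quad\text{for }a>a_1 .$$
Then $\bar K_a\le a\omega(a)$ on $[a_0,a_1]$, and we may take $\omega_0=C\sqrt m$. Let
$$\mathcal R^2=\max_{a_0\le b\le a_1}\frac{\alpha_b^2+\max_{a\le b}\beta_a^2}{b}.$$
If $\mathcal R^2\le\Lambda$, then $|\beta_a|\le\sqrt{\Lambda b-\alpha_b^2}$ whenever $a\le b$ and $b\in[a_0,a_1]$. In that case,
$$\sup_a\omega(a)|\beta_a|\le\Lambda\max_{x^2+y^2=1}(x+|\kappa|y)y+5\gamma\sqrt\Lambda=\frac\Lambda2\big(|\kappa|+\sqrt{1+\kappa^2}\big)+5\gamma\sqrt\Lambda=:L .$$
If $\mathcal R^2>\Lambda$, then the supremum is at most $C\mathcal R^2$. The same covering by intervals gives $\mathbf Ee^{s\mathcal R^2/2}\le Cn$. By (3.12), the expected excess of the supremum over $L$ is therefore at most $C$.

Combining Steps 3–5, we obtain
$$\mathbf E[\mathbf 1_{\mathcal S}\,\xi(0,a_2)]\le\frac{(1+\epsilon)m}e\big(|\kappa|+\sqrt{1+\kappa^2}\big)+Cm^{3/4}+O(\varphi).$$
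Finally,
$$\frac{|\kappa|+\sqrt{1+\kappa^2}}{\bar\rho'}\le\frac{1+\rho_0}{1-\rho_0^2}=\frac1{1-\rho_0}.$$
Substituting into (3.10) proves (3.4). ∎

## 4. Asymptotics of an Extremal Volatility Model

In this section, $d=1$ and
$$\sigma_t=f(Z_t),\qquad dZ_t=g(Z_t)\,dt+h(Z_t)\,dU_t,\qquad Z_0=0. \tag{4.1}$$
This is the model of BHY with only their second factor present, and with its time scale absorbed into $g$ and $h$.

We use the following theorem of Darling and Erdős (1956); see also Leadbetter, Lindgren and Rootzén (1983, Theorem 12.3.5). There are constants $u_n\sim\sqrt{2\ln n}$ such that, for a standard Brownian motion $\chi$,
$$\mathbf P\Big(\sup_{1\le b\le e^n}\frac{\chi_b}{\sqrt b}\le u_n+\frac t{u_n}\Big)\longrightarrow\exp(-e^{-t})\qquad\text{as }n\to\infty. \tag{4.2}$$
The convergence is uniform in $t$ because the limit is a continuous distribution function.

**Theorem 4.1.** *Fix $r,\mu,\lambda,c$ and $\rho_*\in(-1,1)$. For each large $N$, there is a model (4.1) with the following properties. The functions $f,g,h$ are smooth, positive and constant near each of $\pm\infty$. The function $f$ is nondecreasing, and $\sup f/\inf f\le N$. If $\rho_N$ stays in a compact subset of $(-1,1)$ and*
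$$(\rho_N-\rho_*)\ln_3N\to y\in[-\infty,\infty],$$
*then*
$$1-\psi_{\rho_N}\Big(\frac c{rN}\Big)\longrightarrow\exp\big(-e^{-y/(1-\rho_*)}\big).$$

*Proof.* Put
$$b_1=\ln N,\quad b_0=\sqrt{b_1},\quad n=\ln\frac{b_1}{2b_0},\quad s(\rho)=\sqrt{2(1-\rho)},\quad x=s(\rho_*)\,u_n .$$
Then $u_n^2\sim2\ln_3N$. Define
$$\phi_0(z)=z-x\sqrt{2z\vee b_0},\qquad0\le z\le b_1/2,$$
and extend $\phi_0$ continuously by constants. For large $N$, this function is nondecreasing and 1-Lipschitz. Let $\phi$ be its convolution with a smooth probability density supported in $[-1,1]$, so that $|\phi-\phi_0|\le1$. Set
$$h=\sqrt{rN}\,e^{-\phi/2},\qquad g=h^2/2,\qquad f=(\mu-r)/h .$$
These functions have the stated properties; in fact, $\sup f/\inf f\le e^{b_1/4}=N^{1/4}$.

We have $\theta=h(Z)$. Hence $Z_{T_b}=b/2+\alpha_b$, in which $\alpha_b=\int_0^{T_b}\theta\,dU$. Write $s=s(\rho_N)$. Then $\alpha-\hat B=s\chi$ for a standard Brownian motion $\chi$. With $v=1/N$, a change of time gives
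$$G(0,T_a)=\int_0^ae^{-rT_b+E_b}\,db,\qquad E_b=\phi(Z_{T_b})-Z_{T_b}+s\chi_b .$$
Since $\phi\le b_1/2$, we also have
$$T_{b_1}\le\frac{\ln N}{r\sqrt N}\longrightarrow0. \tag{4.3}$$

Below, $O_P$ denotes boundedness in probability. We claim that, uniformly in $b\le b_1$,
$$E_b\le s\chi_b-x\sqrt{b\vee b_0}+O_P(\ln b_1), \tag{4.4}$$
and that the reverse inequality holds on $[b_0,3b_1/4]$, also up to $O_P(\ln b_1)$.

Indeed, $\phi_0(z)\le z+z^--x\sqrt{2z\vee b_0}$ for all $z$, with equality for $z\le b_1/2$. We have $\sup_bZ_{T_b}^-=O_P(1)$. With probability tending to one, $Z_{T_b}\le b_1/2$ throughout $[0,3b_1/4]$. Finally, by (4.2),
$$x\Big|\sqrt{2Z_{T_b}\vee b_0}-\sqrt{b\vee b_0}\Big|\le\frac{2x|\alpha_b|}{\sqrt{b\vee b_0}}=O_P(\ln n)$$
uniformly in $b\le b_1$. This proves the claim.

Let $\mathcal M=\sup_{b_0\le b\le b_1/2}\chi_b/\sqrt b$, and consider two events.

*The event $s\mathcal M<x-b_0^{-1/4}$.* On $[0,b_0]\cup[b_1/2,b_1]$, the ratio $\chi_b/\sqrt{b\vee b_0}$ is $O_P(1)$, while $x\to\infty$. Thus (4.4) gives $E_b\le-b_0^{1/4}+O_P(\ln b_1)$ throughout $[0,b_1]$. It follows that $G(0,T_{b_1})\to0$ in probability on this event.

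For later times, we use $\phi\le b_1/2-x\sqrt{b_1}+1$ to obtain
$$G(T_{b_1},\infty)\le e^{1-x\sqrt{b_1}-\hat B_{b_1}}\int_0^\infty e^{-(\hat B_{b_1+t}-\hat B_{b_1})-t/2}\,dt\longrightarrow0$$
in probability. By (2.3), the Kelly strategy avoids ruin on this event, except with probability $o(1)$.

*The event $s\mathcal M>x+b_0^{-1/4}$.* There is a point $b\in[b_0,b_1/2]$ at which $s\chi_b-x\sqrt b\ge b_0^{1/4}$. The oscillation of $\chi$ over unit intervals in $[0,b_1]$ is uniformly $O_P(\ln b_1)$. Also, $x(\sqrt{b+1}-\sqrt b)\le1$. Hence $E\ge b_0^{1/4}-O_P(\ln b_1)$ on $[b,b+1]$, and $G(0,T_{b_1})\to\infty$ in probability on this event.

By (2.2), we then have $\tau\le T_{b_1}$ except with probability $o(1)$, uniformly over strategies. By (4.3), ruin precedes death, again except with probability $o(1)$.

We have shown that
$$\mathbf P\big(s\mathcal M<x-b_0^{-1/4}\big)-o(1)\le1-\psi_{\rho_N}\Big(\frac c{rN}\Big)\le\mathbf P\big(s\mathcal M\le x+b_0^{-1/4}\big)+o(1).$$
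By Brownian scaling, (4.2) applies to $\mathcal M$. The corresponding values of $t$ are
$$u_n\Big(\frac{x\pm b_0^{-1/4}}s-u_n\Big)=u_n^2\Big(\sqrt{\frac{1-\rho_*}{1-\rho_N}}-1\Big)+o(1)\longrightarrow\frac y{1-\rho_*}.$$
This proves the theorem. ∎

The slope of the limiting curve at $y=0$ matches the constant in Theorem 3.4, which gives the following corollary.

**Corollary 4.2.** *Fix $r,\mu,\lambda,c$ and $\rho_0\in(0,1)$. Let $\mathrm{Lip}(N)$ be the supremum of*
$$\frac{|\psi_\rho(w)-\psi_{\rho'}(w)|}{|\rho-\rho'|}$$
*over distinct $\rho,\rho'$ with $|\rho|,|\rho'|\le\rho_0$, all volatility models, and all $w\in[c/(rN),c/r)$. Then*
$$\lim_{N\to\infty}\frac{\mathrm{Lip}(N)}{\ln\ln\ln N}=\frac1{e(1-\rho_0)} .$$
*The same limit holds if the restriction $w\ge c/(rN)$ is replaced by $\bar\sigma/\underline\sigma\le N$. In either case, the limit is unchanged if we allow only the models (4.1).*

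*Proof.* Theorem 3.4 gives the upper bound. For the lower bound, apply Theorem 4.1 with $\rho_*=\rho_0$ at the two correlations $\rho_0$ and $\rho_0+y/\ln_3N$, for a fixed $y<0$. This gives
$$\liminf_{N\to\infty}\frac{\mathrm{Lip}(N)}{\ln_3N}\ge\frac{e^{-1}-\exp(-e^{-y/(1-\rho_0)})}{|y|}.$$
Now let $y\uparrow0$. ∎

## 5. Comparison with the Numerical Findings

### Observation 1

Take $\rho_*=0$ in Theorem 4.1. For every fixed $\rho\in(0,1)$, at wealth $c/(rN)$,
$$\psi_\rho\to0,\qquad\psi_0\to1-e^{-1},\qquad\psi_{-\rho}\to1 .$$
Replacing $h$ by $-h$ exchanges the two signs. Thus, within the class of BHY, the minimum probability of ruin need be neither even in $\rho$ nor increasing in $|\rho|$. Some dependence on the sign is already suggested by their formal expansion, whose first-order terms are linear in the correlations.

By choosing other values of $\rho_*$, we can place the transition from nearly 1 to nearly 0 at any correlation in $(-1,1)$. Consequently, no modulus of continuity holds simultaneously for all models and all wealth levels.

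### Observation 2

Fix a function $f$ that is bounded and bounded away from zero, as BHY assume. Theorem 3.4 gives one Lipschitz constant on $\{|\rho|\le\rho_0\}$ for all wealth levels and all choices of their two time scales. It therefore covers the intermediate speeds of mean reversion, where neither of their expansions is designed to apply. The unbounded choice $f(y)=e^{-y}$ in their experiments is also covered, with $N=c/(rw)$.

### Observation 3

The models of Section 4 are extreme: wealth is tiny, the volatility has a very wide range, and the factor moves quickly at first. Theorem 3.4 shows that the first two features cannot be avoided. Suppose that, within $\{|\rho|\le\rho_0\}$, a small change $\Delta$ in the correlation moves the probability of ruin by a fixed amount. Then both $c/(rw)$ and $\bar\sigma/\underline\sigma$ must be at least triply exponential in a constant multiple of $1/\Delta$.

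The bound is sharp to leading order only. We have not computed the additive constant $C$, so Theorem 3.4 does not supply a numerical error bound for a particular calibration. It also does not cover $|\rho|=1$.
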